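# Pathology on Game Trees under Local Independence, and without Ties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Nau proved that a deep minimax search chooses almost at random on every game tree of large enough constant branching factor. His hypothesis is that each evaluation takes the highest possible value with probability bounded away from zero, whatever the other evaluations at its depth may be.*

*This paper goes beyond that theorem in three ways. First, in a depth $d$ search of a $b$-ary tree, the lower bound need only survive conditioning on $O(d)$ evaluations from a subtree of height $2\log_b d+O(1)$, rather than on all $b^d-1$ others. Both amounts are optimal up to the implied constants. Second, we treat win-loss games with any $b\ge2$, using independent real-valued evaluations whose distributions on wins and losses are stochastically ordered and overlap. Any move can then be made the only winning one by altering an exponentially small fraction of the evaluated positions, with exponentially small effect on the choice made by the search. Third, we prove that P-games with the square-counting evaluation function are pathological for every $b\ge2$, for sufficiently deep searches that stop at least two moves before the end.*

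## 1. Introduction

A game playing program usually evaluates the positions a fixed number of moves ahead and backs the results up by minimaxing. A game and an evaluation function are called *pathological* if looking further ahead makes the decision worse.

Extending his results on special trees [9], Nau [10] proved a pathology theorem that applies to every game of constant branching factor. It has three preconditions:

1. Every node has a chance, bounded away from zero, of receiving the highest evaluation.
2. This chance depends only to a limited extent on all the other evaluations at the same depth.
3. The branching factor is large enough.

The conclusion is that all moves tend to receive the same minimax value. Nau also found pathology in simulations of P-games, which his theorem does not cover.

Other analyses have taken different directions. Pearl [13] and Schrüfer [14] studied the growth of independent errors in particular families of games. Lorenz and Monien [5], and Doerr and Lorenz [4], showed that the robustness of a given tree to rare errors is governed by its number of leaf-disjoint strategies. Zuckerman, Wilson and Nau [16] argued that every game which both players can win has locally pathological parts. Luštrek, Gams and Bratko [6] studied real-valued models in which pathology is absent, and Nau et al. [11] measured the effects of branching factor, local similarity and granularity by experiment. To our knowledge, none of this work weakens the preconditions of the theorem in [10] for arbitrary games.

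Our first result strengthens that theorem directly by determining how much of precondition (2) is needed. The second shows what remains true in an arbitrary win-loss game when (1) and (3) are dropped and the errors are independent and overlapping. Its conclusion differs from Nau's, as it must. The third proves an asymptotic form of the pathology that was observed numerically for P-games in [8, 10].

Section 2 fixes notation. Section 3 states the two general theorems, Section 4 treats P-games, and Section 5 discusses the results and their limits. The proofs are collected in Appendix A.

## 2. Preliminaries

Games are two-person, zero-sum games of perfect information with alternating moves. Throughout, $b\ge2$, and $g$ is a node with children $g_1,\dots,g_b$. The subtree below $g$ is $b$-ary and has no leaves at depth less than $d$.

An evaluation function $e(v)$ estimates the value of $v$ to the player who moves to $v$. Its values are random variables. Put
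$$\mathrm{mm}(0,v)=e(v),\qquad \mathrm{mm}(j,v)=-\max\{\mathrm{mm}(j-1,v') : v'\text{ a child of }v\}.$$
A *depth $d$ search* at $g$ chooses uniformly among the children for which $\mathrm{mm}(d-1,g_i)$ is largest. We write $\mathrm{tie}(d,g)$ for the event that these $b$ values are all equal.

The *frontier* consists of the nodes $d$ moves below $g$. The *level* of a node is its distance above the frontier. The player who moves to the frontier is Max, and the opponent is Min. For $v$ at level $j$, let $\mathrm{val}(v)=(-1)^j\mathrm{mm}(j,v)$. Thus val is obtained by maximizing at odd levels and minimizing at even levels.

A *strategy* from $v$ for a player, called its *owner*, is a subtree containing one child of each of its nodes at which the owner moves, and all children of its other nodes. These are the solution trees of Stockman [15]. By induction, $\mathrm{val}(v)\ge t$ if and only if Max has a strategy whose frontier nodes all have $e\ge t$. Likewise, $\mathrm{val}(v)<t$ if and only if Min has one whose frontier nodes all have $e<t$. In a *random strategy*, the owner's choices are uniform and independent.

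Let $T(x)=(1-x)^b$, and let $w=w(b)$ be its fixed point in $(0,1)$. Define $s_0(x)=x$ and
$$s_i(x)=\begin{cases}1-(1-s_{i-1}(x))^b,& i\text{ odd},\\ s_{i-1}(x)^b,& i>0\text{ even}.\end{cases}$$
In particular $s_2=T\circ T$. If the frontier events $e(v)\ge t$ are independent with probability $x$, then a node at level $i$ has $\mathrm{val}\ge t$ with probability $s_i(x)$. It is known [10, 12] that
$$\lim_{i\to\infty}s_i(x)=\begin{cases}1,&x>w,\\0,&x<w.\end{cases}\tag{2.1}$$

## 3. Two Theorems about Pathology

### 3.1. Local independence

Let $h$ be the highest value that $e$ can return. Call two frontier nodes *$r$-relatives* if they have the same ancestor at level $r$. We say that $e$ satisfies $\mathrm{Loc}(q,r,n)$ if
$$\Pr[e(v)=h\mid C]\ge q$$
for every frontier node $v$ and every event $C$ of positive probability that is determined by the evaluations of at most $n$ other $r$-relatives of $v$. The condition becomes weaker as $q$, $r$ or $n$ decreases.

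Nau assumes a dependence bound $p$ and sets $c=\inf_v\Pr[e(v)=h]$. His hypothesis gives $\mathrm{Loc}(q,d,\infty)$ with $q=c/p$. He concludes that $\Pr[\mathrm{tie}(d,g)]\ge s_{d-1}(q)^b$, which tends to 1 if $q>w$ [10, Theorem 3.1 and Corollary 3.2].

**Theorem 3.1.** *Let $b\ge2$ and $0<q<1$.*

*(a) If $0\le r\le d-1$ and $e$ satisfies $\mathrm{Loc}(q,r,\infty)$, then*
$$\Pr[\mathrm{tie}(d,g)]\ \ge\ \max\Big\{0,\ 1-b^{\lceil d/2\rceil-\lfloor r/2\rfloor}\big(1-s_r(q)\big)\Big\}.\tag{3.1}$$
*For all such $b,q,d,r$, some two-valued $e$ satisfying the hypothesis attains equality.*

*If $q>w(b)$, there is also a constant $K=K(b,q)$ for which the following hold for all sufficiently large $d$.*

*(b) If $r\ge 2\log_b d+K$ and $n\ge Kd$, then $\mathrm{Loc}(q,r,n)$ implies $\Pr[\mathrm{tie}(d,g)]\ge1-b^{-d}$.*

*(c) If $r\le 2\log_b d-K$, or if $n\le d/K$, then some two-valued $e$ satisfies $\mathrm{Loc}(q,r,n)$ and has $\Pr[\mathrm{tie}(d,g)]=0$.*

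**Proof.** Given in Appendix A.

Part (b) yields Nau's limit, with the same threshold $w(b)$, while allowing arbitrary dependence between distant parts of the frontier. Part (a) with $r=d-1$ also recovers his rate of convergence. The threshold cannot be lowered: independent two-valued evaluations with $\Pr[e=h]=w$ keep the probability of a tie bounded away from 1.

Very small values of $r$ can suffice. If $b=35$, $q=\frac12$ and $r=3$, then $1-s_3(q)\le(35\cdot2^{-35})^{35}$. By (3.1), a tie then has probability above $1-10^{-6}$ for every $d$ from 4 to 400.

The question of how large $n$ must be is in the spirit of Benjamini, Gurel-Gurevich and Peled [3]. They asked how much independence preserves the threshold of a Boolean function, and found a logarithmic answer for the tribes function.

### 3.2. Pathology without ties

Now let $G$ be a finite game whose outcomes are wins and losses. Give each frontier node $v$ two distributions $F_v^+$ and $F_v^-$ on the real line. Suppose that the evaluations are independent, and that $e(v)$ has distribution $F_v^+$ if $v$ is a forced win for Max and $F_v^-$ otherwise. We say that $e$ has *overlap bound* $p$ if, for every $v$, the distribution $F_v^+$ stochastically dominates $F_v^-$ and
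$$F_v^+(A)^2\le pF_v^-(A),\qquad F_v^-(A)^2\le pF_v^+(A)\tag{3.2}$$
for every open or closed half-line $A$.

The distributions may vary from node to node, and need have no atoms and no highest value. For example, suppose that $e$ is the true value $\pm1$ plus independent normal noise of variance $s^2$. The Cauchy–Schwarz inequality gives (3.2) with $p=\exp(4/s^2)$, however small $s>0$ is.

In this setting it is false that the search becomes random in every game. Suppose that all frontier nodes below $g_1$ are wins for the player to move at $g$, that all others are losses, and that the noise is normal. By (2.1), the minimax values converge to quantiles of two different normal distributions, and the search chooses $g_1$ with probability tending to 1. We show instead that the choice is almost unaffected when the true values of the moves are changed in the following way.

For $1\le i\le b$, define a random game $G_i$. From $g_i$, take a random strategy for the player who moves at $g$. From each other child, independently take a random strategy for the opponent. Continue these strategies to the end of the game, and make every leaf of each strategy a win for its owner. The distributions $F_v^\pm$ are kept as they were.

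Every node of a strategy is now a forced win for its owner, so $g_i$ is the only winning move in $G_i$. Frontier nodes outside the strategies keep their true values. Hence at most a fraction $b^{1-d/2}$ of the frontier is altered.

Let $P_j(G)$ be the probability that a depth $d$ search chooses $g_j$. In $P_j(G_i)$ we also average over the strategies.

**Theorem 3.2.** *For every $b\ge2$ and every $p$ there is a $\lambda=\lambda(b,p)\in(0,1)$ with the following property. For every finite win-loss game $G$ as above, every $e$ with overlap bound $p$, and all $i,j$,*
$$|P_j(G_i)-P_j(G)|\le 2b^2\lambda^{d-3}.$$

**Proof.** Given in Appendix A.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.2, some game that differs from $G$ on at most a fraction $b^{1-d/2}$ of the frontier has exactly one winning move at $g$, and the search finds it with probability at most $1/b+2b^2\lambda^{d-3}$. If the $b$ subtrees below $g$ in $G$ are identical, together with their distributions $F_v^\pm$, then $|P_j(G_i)-1/b|\le2b^2\lambda^{d-3}$ for all $i,j$.*

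**Proof.** Take $i$ with $P_i(G)\le1/b$, and fix strategies for which the probability of choosing $g_i$ is at most its average. In the second case, $P_j(G)=1/b$ by symmetry. ∎

With normal noise of fixed variance, a depth 1 search in $G_i$ beats a random choice by a fixed margin. The corollary therefore gives pathological games close to any given game, even when $b=2$ and ties have probability zero.

The bound is uniform in the distributions $F_v^\pm$. By conditioning, it also holds when these distributions are random and the evaluations are independent given them. For instance, one may add to the normal noise a bias at each node, with arbitrary dependence among the biases, provided they are independent of the noise and of the strategies.

## 4. P-games

### 4.1. The games and the evaluation function

A P-game is a complete $b$-ary tree whose leaves, called *squares*, are independently wins for the last player with probability $w$. Since $T(w)=w$, every node is a forced win for the player who moves to it with probability $w$. The *height* of a node is its distance from the squares. The evaluation function $e_1(v)$ of [10] is the fraction of the squares below $v$ that favor the player who moves to $v$.

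Let $g$ have height $k$. Condition on a child $g'$ being a winning move and another child $g''$ being a losing move. As in [10], the probability of correct decision using $e_1$ is
$$D(k,d)=\Pr[\mathrm{mm}(d-1,g')>\mathrm{mm}(d-1,g'')]+\tfrac12\Pr[\mathrm{mm}(d-1,g')=\mathrm{mm}(d-1,g'')].$$

### 4.2. The cost of searching deeper

The function $e_1$ becomes more accurate toward the end of the game, and even $D(k,1)$ tends to $\frac12$ as $k$ grows. To prove pathology we must therefore compare rates. Put
$$\mu=b(1-w)^{b-1}=\frac{bw}{1-w},\qquad \sigma=\frac{\mu}{\sqrt b}.$$

**Theorem 4.1.** *For every $b\ge2$ we have $\sigma<1$, and there are positive constants $c,C$, depending only on $b$, such that*
$$D(k,1)-\tfrac12\ge c\,\sigma^k\qquad\text{and}\qquad D(k,d)-\tfrac12\le C\sigma^{k+d}$$
*whenever $1\le d\le k-2$. In particular, there is a $d_0(b)$ such that $D(k,d)<D(k,1)$ whenever $d_0(b)\le d\le k-2$.*

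**Proof.** Given in Appendix A.

Thus a depth $d$ search keeps at most an exponentially small fraction of the advantage that a depth 1 search has over guessing. The restriction $d\le k-2$ is necessary, because a search of depth $k-1$ is exact. For $b=2$ we have $\sigma\approx0.874$. This agrees with Table 3 of [10], where the depth 1 advantages for $k=12$ and $k=13$ are $0.133$ and $0.116$.

## 5. Summary and Discussion

Nau conjectured that similarity between nearby positions helps to prevent pathology. For the pathology caused by ties, Theorem 3.1 determines what "nearby" means. If $q>w(b)$ and dependence is limited among relatives up to $2\log_b d+K$ generations apart, no dependence on a larger scale can prevent ties. If it is limited only up to $2\log_b d-K$ generations, ties can be prevented altogether.

Theorems 3.2 and 4.1 show that neither a likely top value nor a large branching factor is essential. Under the assumptions of Theorem 3.2, one randomly placed strategy is enough to decide the game but is nearly invisible to a deep search. The fragility of a lone strategy is already suggested by [4, 5]. What Theorem 3.2 adds is that its effect tends to zero at a fixed noise level, uniformly over the surrounding game.

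These results have limits. Theorem 3.2 needs independence, at least conditionally, and we have not proved it under a dependence bound alone. The value of $\lambda$ given by the proof is very close to 1. Theorem 4.1 does not say that $D(k,d)$ decreases at every step, and we have not computed $d_0(b)$.

## Appendix A

### A.1. Local independence

The first lemma is a standard coupling. The count of strategies in part (b) below is a Peierls-type argument. Angel, Ray and Spinka [2] use an argument of this general kind for minimax trees with random edge payoffs.

**Lemma A.1.** *If indicators $I_1,\dots,I_m$ satisfy $\Pr[I_j=1\mid I_1,\dots,I_{j-1}]\ge q$ for all $j$, then they can be coupled with independent indicators $J_j$ of mean $q$ so that $I_j\ge J_j$ for all $j$.*

**Proof.** Take independent uniform variables $\xi_j$ on $[0,1]$. In turn, set $I_j=1$ when $\xi_j$ is at most the conditional probability above. Set $J_j=1$ when $\xi_j\le q$. ∎

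**Proof of Theorem 3.1.** Say that a node *fails* if its val is less than $h$. If no child of $g$ fails, there is a tie.

*Part (a).* Put $\varepsilon=1-s_r(q)$ and $B=b^{\lceil d/2\rceil-\lfloor r/2\rfloor}$. By Lemma A.1, each node at level $r$ fails with probability at most $\varepsilon$. The number of even levels in $(r,d-1]$ is $\lceil d/2\rceil-1-\lfloor r/2\rfloor$. Hence a Max strategy from a child of $g$ reaches $B/b$ nodes at level $r$. Fix one such strategy from each child. If none of the $B$ nodes reached fails, then no child fails. This proves (3.1).

For equality we use the values $0$ and $h=1$. If $B\varepsilon>1$, first increase $q$ until $B\varepsilon=1$, which only strengthens the hypothesis. Choose a child of $g$ uniformly, and choose a random Min strategy from it. Each node at level $r$ lies on this strategy with probability $1/B$. With probability $B\varepsilon$, mark all level $r$ nodes of the strategy; otherwise mark nothing.

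Below each level $r$ node, assign independent values of mean $q$, conditioned on that node failing if it is marked and on its not failing if it is unmarked. Each node is marked with probability exactly $\varepsilon$. Unconditionally, the values below it are therefore independent with mean $q$, so $\mathrm{Loc}(q,r,\infty)$ holds. If marks were made, exactly one child of $g$ fails. Otherwise none does. Thus a tie has probability $1-B\varepsilon$.

*Part (b).* By (2.1), there is an even $t$ with $1-s_t(q)\le b^{-2}$. Let $j=\lceil\log_b(2d)\rceil$, and consider a node $v$ at level
$$t+2j\le2\log_b d+t+4.$$
For large $d$ this level is at most $d-1$.

If $v$ fails, then Min has a strategy from $v$ down to level $t$ whose $b^j$ nodes at that level all fail. The number of Min strategies from $v$ down to level $t$ is $b^{1+b+\dots+b^{j-1}}\le b^{b^j}$. For a fixed strategy, the event concerns $b^{t+j}\le2b^{t+1}d$ frontier nodes, all below $v$. If $K\ge\max\{t+4,2b^{t+1}\}$, Lemma A.1 applies to these nodes and bounds the probability of the event by $b^{-2b^j}$.

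It follows that $v$ fails with probability at most $b^{-b^j}\le b^{-2d}$. There are at most $b^d$ nodes at its level, and if none of them fails there is a tie.

*Part (c).* Suppose first that $r\le2\log_b d-K$. A Min strategy from level $r$ has $b^{\lceil r/2\rceil}\le d\,b^{(1-K)/2}$ frontier nodes. For large enough $K$, therefore,
$$1-s_r(q)\ge(1-q)^{b^{\lceil r/2\rceil}}\ge b^{-d/4}.$$
The right side of (3.1) is then zero for large $d$, and part (a) supplies the example.

Suppose next that $n\le d/K$. Fix $x\in(q,1)$ and put $\beta=\min\{x,1-x\}$. Below $g_2,\dots,g_b$, let $e=1$. Below $g_1$, assign independent values in $\{0,1\}$ of mean $x$, and then overwrite with 0 the frontier of an independent random Min strategy $S$. Exactly one child fails, so there is never a tie.

Each frontier node $v$ below $g_1$ lies on $S$ with probability $\tau=b^{-\lfloor(d-1)/2\rfloor}$. It suffices to check the condition for such $v$, and for events $C$ that specify the values at up to $n$ other nodes below $g_1$. For these,
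$$\Pr[C]\ge(1-n\tau)\beta^n,\qquad \Pr[e(v)=1,\ C]=x\Pr[v\notin S,\ C]\ge x(\Pr[C]-\tau).$$
Hence, for large $d$,
$$\Pr[e(v)=1\mid C]\ge x\Big(1-\frac{\tau\beta^{-n}}{1-n\tau}\Big).$$
Choose $K$ so large that $\beta^{-1/K}\le b^{1/4}$. The right side then tends to $x>q$, uniformly for $n\le d/K$. The largest of the three values of $K$ serves for both (b) and (c). ∎

### A.2. The effect of a random strategy

**Lemma A.2.** *Let $0<\theta\le\frac12$ and $\eta=\theta/(6b)^4$. Consider a complete $b$-ary tree of height $n$ whose levels alternate between AND and OR, with either kind at the bottom. Its inputs are independent, and input $v$ is true with probability $a_v$. Choose a random strategy for the player who moves at the OR nodes. At each input on the strategy, raise the probability to $a_v+\Delta_v\le1$, where*
$$0\le\Delta_v\le a_v^\theta-a_v+\eta\,a_v^\theta\sqrt{1-a_v}.$$
*Then the probability that the root is true increases by at most $2b(1-\eta)^{(n-2)/2}$.*

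**Proof.** For any node, let $a$ be its original probability of being true, and put $y=1-a$. Let $a+\Delta$ be that probability after a random strategy from this node has been used. Thus $0\le\Delta\le y$. Subscripts denote the same quantities at the children. By independence,
$$\text{AND:}\quad a=\prod a_i,\qquad a+\Delta=\prod(a_i+\Delta_i);$$
$$\text{OR:}\quad y=\prod y_i,\qquad \frac{\Delta}{y}=\frac1b\sum\frac{\Delta_i}{y_i}\quad(y>0).$$
Define $H(a)=(a^\theta-a)/(1-a)$ for $0\le a<1$, and note that $0\le H(a)\le a^\theta$. For $0<\varepsilon\le1$, call a node *$\varepsilon$-small* if $y=0$ or
$$\frac\Delta y\le\varepsilon\Big(H(a)+\frac{\eta a^\theta}{\sqrt y}\Big).\tag{A.1}$$
The inputs are 1-small. We show that an AND level followed by an OR level turns $\varepsilon$-small nodes into $(1-\eta)\varepsilon$-small nodes. Nodes with $y=0$ need no argument.

*Step 1. The function $H$.* We have
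$$H(a)=1-\theta\int_0^1(a+t(1-a))^{\theta-1}dt.$$
Differentiate and keep only the range $t\le a$, where $a+t(1-a)\le2a$. This gives
$$H'(a)\ge\theta(1-\theta)(2a)^{\theta-2}\int_0^a(1-t)\,dt\ge\frac{\theta a^{\theta-1}}{16}.$$
So $H$ is increasing, and $H(a)-H(a')\ge(a^\theta-a'^\theta)/16$ for $a'\le a$.

At an OR node, every child has $a_i\le a$. Some child has $y_i\ge y^{1/b}\ge\sqrt y$, and hence $a_i\le a/(1+\sqrt y)$. Since $1-(1+x)^{-\theta}\ge\theta x/3$ for $0\le x\le1$, it follows that
$$\frac1b\sum H(a_i)\le H(a)-\frac{\theta a^\theta\sqrt y}{48b}.\tag{A.2}$$

*Step 2. An AND node with $\varepsilon$-small children.* Put $\alpha_i=(1-\varepsilon)a_i+\varepsilon a_i^\theta$ and $\beta_i=\varepsilon\eta a_i^\theta\sqrt{y_i}$. Then $a_i+\Delta_i\le\alpha_i+\beta_i$. The product $\prod\alpha_i$ is a polynomial in $\varepsilon$ with nonnegative coefficients, so by convexity it is at most $(1-\varepsilon)a+\varepsilon a^\theta$.

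The difference $\prod(\alpha_i+\beta_i)-\prod\alpha_i$ is nondecreasing in each $\alpha_i$, and $\alpha_i\le a_i^\theta$. It is therefore at most
$$a^\theta\Big(\prod(1+\varepsilon\eta\sqrt{y_i})-1\Big)\le\varepsilon\eta\exp(\eta b)\,a^\theta\sum\sqrt{y_i}.$$
Here $\exp(\eta b)\le1.1$. Each $y_i$ is at most $y$, so Bonferroni's inequality gives $\sum y_i\le y+b^2y^2$. By Cauchy–Schwarz, $\sum\sqrt{y_i}\le\sqrt{by}+b^{3/2}y$. Altogether,
$$\frac\Delta y\le\varepsilon\Big(H(a)+1.1\,\eta a^\theta\big(\sqrt{b/y}+b^{3/2}\big)\Big).\tag{A.3}$$

*Step 3. An OR node whose children satisfy (A.3).* The $b$ numbers $y_i^{-1/2}$ are at least 1 and have product $y^{-1/2}$. Their sum is therefore at most $y^{-1/2}+b-1$. Average (A.3) over the children, and use $a_i\le a$ and (A.2). We obtain
$$\begin{aligned}\frac{\Delta}{\varepsilon y}&\le H(a)-\frac{\theta a^\theta\sqrt y}{48b}+1.1\,\eta a^\theta\Big(\frac1{\sqrt{by}}+\sqrt b+b^{3/2}\Big)\\ &\le H(a)+a^\theta\Big(-\frac{\theta\sqrt y}{48b}+\frac{0.8\,\eta}{\sqrt y}+2b^{3/2}\eta\Big).\end{aligned}$$
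By the inequality of the arithmetic and geometric means, and because $\theta=1296\,b^4\eta$,
$$\frac{\theta\sqrt y}{48b}+\frac{0.1\,\eta}{\sqrt y}\ge2\sqrt{\frac{\theta\eta}{480b}}\ge3b^{3/2}\eta\ge2b^{3/2}\eta+\eta.$$
Using $H(a)\le a^\theta$ and $\eta\le0.1$, we conclude that
$$\frac{\Delta}{\varepsilon y}\le H(a)-\eta a^\theta+\frac{0.9\,\eta a^\theta}{\sqrt y}\le(1-\eta)\Big(H(a)+\frac{\eta a^\theta}{\sqrt y}\Big).$$
So the node is $(1-\eta)\varepsilon$-small.

*Step 4. The whole tree.* An OR level at the bottom preserves 1-smallness, since the right side of (A.1) increases with $a$. At least $(n-2)/2$ pairs of levels of the kind just treated follow. An $\varepsilon$-small node has $\Delta\le2\varepsilon$. Finally, an AND level at the top has $\Delta\le\sum\Delta_i$, which costs at most a factor $b$. ∎

**Proof of Theorem 3.2.** We may assume that $p\ge2$. Put
$$y_0=\frac{1}{16(6b)^{8}},\qquad\theta=\frac{y_0^2}{2p\ln p},\qquad\eta=\frac{\theta}{(6b)^4},\qquad\lambda=\sqrt{1-\eta}.$$
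Fix a child $g_m$. Let $A$ be an upper half-line if Max owns the strategy from $g_m$, and a lower half-line if Min does. The event $\mathrm{val}(g_m)\in A$ is an AND/OR formula of height $d-1$ in the events $e(v)\in A$, with OR at the owner's nodes.

Passing from $G$ to $G_i$ affects only the inputs on the strategy. The probability $a$ of such an input either stays fixed or rises to a value $a'$. In the latter case, with $y=1-a$, condition (3.2) gives
$$a'^2\le pa,\qquad y^2\le p(1-a').$$
To apply Lemma A.2 we must check that $a'\le a^\theta(1+\eta\sqrt y)$.

*Case 1: $y\le y_0$.* Then $\sqrt y\le\eta/(4\theta)$, so
$$\ln(1+\eta\sqrt y)\ge\tfrac12\eta\sqrt y\ge2\theta y\ge-\theta\ln a.$$
Hence $a^\theta(1+\eta\sqrt y)\ge1$.

*Case 2: $a\le p^{-2}$.* Then $a'\le\sqrt{pa}\le a^{1/4}\le a^\theta$.

*Case 3: $y>y_0$ and $a>p^{-2}$.* Then $a'\le1-y_0^2/p=1-2\theta\ln p\le p^{-2\theta}\le a^\theta$.

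By the lemma, $\Pr[\mathrm{val}(g_m)\in A]$ changes by at most $\delta=2b\lambda^{d-3}$. Taking complements extends this to all half-lines. Consequently, the expectation of any monotone function of $\mathrm{val}(g_m)$ with values in $[0,1]$ changes by at most $\delta$.

The values of the $b$ children are independent in both $G$ and $G_i$. When all but one are fixed, the probability of choosing $g_j$ is a monotone function of the remaining one. Replacing the $b$ distributions one at a time therefore changes $P_j$ by at most $b\delta$. ∎

### A.3. P-games

In this section, $c$ and $C$ denote positive constants that depend only on $b$ and may change from line to line. The growth rate $\mu$ in the next lemma is the one that governs the limit law of Ali Khan, Devroye and Neininger [1]. Following true and estimated values jointly up the tree is the approach of [8, 13], and Martin and Stasiński [7] use a related bivariate method.

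**Lemma A.3.** *Let $\varphi(a)=b\max\{1-a,b^{-2}\}^{b-1}$. There is a constant $A=A(b)$ such that every orbit $a_{j+1}=T(a_j)$ in $[0,1]$ satisfies $\prod_{j<n}\varphi(a_j)\le A\mu^n$ for all $n\ge0$. In particular, the $n$-fold iterate of $T$ satisfies $|(T^n)'|\le A\mu^n$.*

**Proof.** We have $T(1/(b+1))=(1+1/b)^{-b}>\frac13\ge1/(b+1)$. Hence $w>1/(b+1)$, and $|T'(w)|=\mu>1$. Choose an interval $I$ centered at $w$ on which $\varphi=|T'|\ge\mu_1$ for some $\mu_1>1$.

Until the orbit first lies outside $I$, the distance $|a_j-w|$ grows by a factor of at least $\mu_1$ at each step. These distances therefore have a bounded sum. Since $\varphi$ is Lipschitz and $\varphi(w)=\mu$, the corresponding factors $\varphi(a_j)/\mu$ have a bounded product.

By (2.1) and the monotonicity of $T\circ T$, a bounded number of further steps brings the orbit to a stage after which every second term is at least $1-b^{-2}$. Each intervening factor $\varphi(a_j)$ is at most $b$. From that stage on, any two consecutive factors have product at most $b\cdot b\cdot b^{-2}=1$. This proves the first claim. The second follows from the chain rule, since $|T'|\le\varphi$. ∎

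Consider a node of height $\ell$, with $N=b^\ell$ squares below it. Let $U$ be the indicator that it is a forced win for the player who moves to it, and let $X$ count the squares that favor that player. Then $X$ is binomial with parameters $N$ and $x_0$, where $x_0$ is $w$ or $1-w$. For $0\le n<N$, put
$$Q_n=\Pr[X>n],\qquad\gamma_n=\mathrm{Cov}(U,\mathbf 1\{X>n\}),\qquad\Gamma=\max_n\gamma_n.$$

**Lemma A.4.** *We have $\sigma<1$. Moreover, $\gamma_n\ge\Gamma\min\{Q_n,1-Q_n\}$ for every $n$, and $c\,\sigma^\ell\le\Gamma\le C\sigma^\ell$.*

**Proof.** Changing one square changes $U$ exactly when, at each of the $\ell$ steps on the path to that square, all $b-1$ alternative moves lose. This has probability $(1-w)^{(b-1)\ell}$. Summing over the squares gives
$$\sum_n\gamma_n=\mathrm{Cov}(U,X)=w(1-w)\mu^\ell=w(1-w)\sigma^\ell\sqrt N.\tag{A.4}$$
For $\ell=1$, this shows that $\sigma$ is the correlation coefficient of $U$ and $X$. Since $U$ is not an affine function of $X$, we have $\sigma<1$.

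The probability $\Pr[U=1\mid X=i]$ is nondecreasing in $i$, as one sees by making the squares favorable in a random order. Also,
$$\gamma_n=\sum_{i>n}\big(\Pr[U=1\mid X=i]-w\big)\Pr[X=i].$$
So the points $(Q_n,\gamma_n)$, together with $(0,0)$ and $(1,0)$, lie on a concave polygonal graph. This gives $\gamma_n\ge\Gamma\min\{Q_n,1-Q_n\}\ge0$. By the central limit theorem, $\sum_n\min\{Q_n,1-Q_n\}\ge c\sqrt N$. With (A.4), this yields $\Gamma\le C\sigma^\ell$.

For the lower bound we may assume that $N$ is large, since $\Gamma>0$ by (A.4). Let $f(x)$ be the probability that $U=1$ when the squares are favorable with probability $x$. Then $f(x)$ is $T^\ell(x)$ or $T^\ell(1-x)$, so $|f'|\le A\mu^\ell$. Take $s=\pm N^{-1/2}$ and $x=x_0+s$, and let
$$R_s(n)=\Big(\frac{x}{x_0}\Big)^n\Big(\frac{1-x}{1-x_0}\Big)^{N-n}$$
be the likelihood ratio. Then
$$f(x)-f(x_0)=\mathrm{Cov}(U,R_s(X))=\sum_n\gamma_n\big(R_s(n+1)-R_s(n)\big)=\frac{s}{x_0(1-x)}\sum_n\gamma_nR_s(n).$$
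Hence $\sum_n\gamma_nR_s(n)\le A\mu^\ell$ for both signs of $s$. Since $Ns^2=1$, Taylor's formula gives, uniformly in $n$,
$$\ln R_s(n)=\frac{s(n-x_0N)}{x_0(1-x_0)}+O(1).$$
Put $z_n=|n-x_0N|/\sqrt N$. Adding the bounds for the two signs, we obtain $\sum_n\gamma_n\exp(z_n)\le C\mu^\ell$.

For a large enough constant $Z$, the terms with $z_n>Z$ therefore contribute at most half of (A.4). At most $2Z\sqrt N+1$ terms remain, so $\Gamma\ge c\,\sigma^\ell$. ∎

**Proof of Theorem 4.1.** For an unconditioned child of $g$, let $U$ be its win indicator and $M$ its depth $d-1$ minimax value. Put $\psi(t)=\Pr[M<t]+\frac12\Pr[M=t]$. Distinct children are independent, so $\mathrm E\,\psi(M)=\frac12$ and $\mathrm E[\psi(M)\mid U=1]=\frac12w+(1-w)D(k,d)$. Thus
$$D(k,d)-\tfrac12=\frac{\mathrm{Cov}(U,\psi(M))}{w(1-w)}.\tag{A.5}$$

*The lower bound.* For $d=1$ we have $M=X/N$, with $\ell=k-1$. By Lemma A.4, the covariance in (A.5) is at least
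$$\frac12\sum_n\gamma_n\Pr[X=n]\ge\frac\Gamma2\sum_n\min\{Q_n,1-Q_n\}\Pr[X=n].$$
The last sum is positive for every $N$, and it tends to $\frac14$ by the central limit theorem. Hence $D(k,1)-\frac12\ge c\,\sigma^k$.

*The upper bound.* The function $\psi$ is nondecreasing with values in $[0,1]$. So it suffices to bound $\mathrm{Cov}(U,\mathbf 1\{M>t\})$ uniformly in $t$. The frontier has height $\ell=k-d\ge2$.

The indicator of $M>t$ is computed by the recursion $Y_v=\prod(1-Y_{v'})$ over the children $v'$ of $v$. It starts from $Y=\mathbf 1\{X>n\}$ on the frontier, for some integer $n$. We may assume $0\le n<N$, since otherwise the covariance is zero. The win indicators obey the same recursion. Let $a_j=\mathrm E\,Y_v$ and $\kappa_j=\mathrm{Cov}(U_v,Y_v)$ at level $j$. Then $\kappa_0=\gamma_n$, $a_{j+1}=T(a_j)$, and
$$\kappa_{j+1}=\big((1-w)(1-a_j)+\kappa_j\big)^b-\big((1-w)(1-a_j)\big)^b.\tag{A.6}$$
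Thus $\kappa_j\ge0$. With $A'=b^3/(1-w)$, the mean value theorem gives
$$\kappa_{j+1}\le b\big((1-w)(1-a_j)+\kappa_j\big)^{b-1}\kappa_j\le(1-w)^{b-1}\varphi(a_j)\exp(A'\kappa_j)\,\kappa_j.$$
Since $(1-w)^{b-1}\mu=\sigma^2$, Lemma A.3 implies
$$\kappa_m\le A\sigma^{2m}\kappa_0\exp\Big(A'\sum_{j<m}\kappa_j\Big).$$
Choose $\varepsilon_0>0$ with $2AA'\varepsilon_0/(1-\sigma^2)\le\ln2$. By induction on $m$, for any $a_0$,
$$\kappa_0\le\varepsilon_0\quad\text{implies}\quad\kappa_m\le2A\sigma^{2m}\kappa_0\ \text{ for all }m.\tag{A.7}$$
Lemma A.4 gives $\kappa_0\le C\sigma^\ell$. For all sufficiently large $\ell$, therefore,
$$\kappa_m\le C\sigma^{\ell+2m}.\tag{A.8}$$

Only finitely many pairs $(\ell,n)$ with $\ell\ge2$ remain. For each of them it is enough to show that $\kappa_j\to0$. Indeed, (A.7) then applies from some level onward, and (A.8) follows with a larger constant.

*Case 1: $a_0\ne w$.* Then $\kappa_j\le\min\{a_j,1-a_j\}$, which tends to zero by (2.1).

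*Case 2: $a_0=w$.* Then (A.6) iterates an increasing, strictly convex map with fixed points $0$ and $w(1-w)$. Hence $\kappa_j\to0$ unless $\kappa_0=w(1-w)$, which would mean that $U=\mathbf 1\{X>n\}$ on the frontier.

This is impossible. From a frontier node, a strategy for the player who moves to it reaches some number $N_1$ of squares, and a strategy for the opponent reaches $N_2=N/N_1$. Since $\ell\ge2$, both numbers are at least 2, so $N_1\le N-N_2$. There is a board with $X=N_1$ and $U=1$, and another with $X=N-N_2$ and $U=0$. No threshold on $X$ agrees with both.

So (A.8) holds for every $\ell\ge2$. Taking $m=d-1$ and using (A.5) gives $D(k,d)-\frac12\le C\sigma^{k+d}$. The last assertion of the theorem follows by comparing the two bounds. ∎
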